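# A Short Proof of the Kimeldorf–Wahba Theorem on Tchebycheffian Spline Functions

Claude

*Autonomous unpublished manuscript*

Kimeldorf and Wahba gave an explicit formula for the Tchebycheffian spline which interpolates finitely many continuous linear functionals and smooths finitely many others. This note derives the formula from two short lemmas, using only calculus, linear algebra and the Riesz representation theorem in $\mathscr L_2$. We assume that the functionals separate the null space of the differential operator, and that the kernel functions of the interpolated functionals are linearly independent. These conditions follow from the original hypotheses, and they are exactly the conditions under which the formula is defined.

## 1. Introduction

Let $a_1,\dots,a_m$ be positive functions on $[0,1]$ with $a_i\in C^i$ and $a_i(0)=1$, and put

$$L=D\frac1{a_1}D\frac1{a_2}\cdots D\frac1{a_m},\qquad \mathscr H=\{u: D^{m-1}u\text{ is absolutely continuous},\ Lu\in\mathscr L_2[0,1]\}.\tag{1.1}$$

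The data are real numbers $y_1,\dots,y_n$ and $z_1,\dots,z_p$, continuous linear functionals $N_1,\dots,N_n$ and $R_1,\dots,R_p$ on $\mathscr H$, and a symmetric positive definite $p\times p$ matrix $S$. Writing $Ru=(R_1u,\dots,R_pu)'$, we wish to minimize

$$\Phi(u)=\int_0^1(Lu)^2+(\mathbf z-Ru)'S(\mathbf z-Ru)\tag{1.2}$$

over those $u\in\mathscr H$ for which

$$N_iu=y_i,\qquad i=1,\dots,n.\tag{1.3}$$

The case $p=0$ is Hermite–Birkhoff interpolation, and the case $n=0$ is smoothing. Under a rank condition and an independence condition, Kimeldorf and Wahba [7, Theorem 5.2] showed that the minimizer is unique and gave it in closed form in terms of a kernel $K_1$. Their Theorems 3.1 and 5.1 are the two special cases.

Their argument has three stages. Facts about Green's functions show that $K_1$ is a reproducing kernel. An orthogonal decomposition confines the minimizer to a finite-dimensional space. A quadratic function of the coefficients is then minimized, separately for interpolation and for smoothing, and the mixed case is left as analogous. Wahba [10] and Heckman [4] follow this plan, the latter for more general operators and losses. A shorter known route replaces the last two stages by a direct verification of orthogonality; see Wendland [11, Chap. 13] for interpolation of point values. That route still needs the reproducing property. Kersey [6] characterizes mixed splines in abstract Hilbert spaces, and Unser [9] treats a much wider class of operators by constructing their native spaces.

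The proof given here shortens the first stage as well as the other two. The one property of $K_1$ that is needed comes from substituting an indicator function into a Riesz representation. We do not differentiate the kernel, compute a Green's function, or quote any theory of differential equations. The minimization consists of multiplying the constraints by one vector, which gives optimality, uniqueness and the minimum value for all three problems together. No projection operator, Lagrange multiplier or minimization over coefficients occurs. The gain lies in these omitted steps. The devices used are classical, and they are credited after the proofs.

Section 2 proves the identity for $K_1$. Section 3 proves the minimization lemma and the theorem.

## 2. The Representation of Continuous Linear Functionals

We first recall the objects in the statement of the theorem. Write $(D^{-1}h)(t)=\int_0^th$, and let

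$$Wh=a_mD^{-1}\bigl(a_{m-1}\cdots D^{-1}(a_1h)\cdots\bigr),\qquad J=WD^{-1},\tag{2.1}$$

where $Wh=a_1h$ if $m=1$. Let $\boldsymbol\omega=(\omega_1,\dots,\omega_m)'$, where

$$\omega_1=a_m,\qquad \omega_i=a_mD^{-1}\bigl(a_{m-1}\cdots D^{-1}(a_{m+1-i})\cdots\bigr),\quad i=2,\dots,m.$$

The kernel $K_1$ is obtained by applying $W$ to $\min(\sigma,\tau)$ in each variable:

$$K_1(s,\cdot)=Wq_s,\qquad\text{where}\quad q_s(\tau)=\bigl[W\min(\cdot,\tau)\bigr](s).\tag{2.2}$$

Written as a multiple integral, this is the definition in [7, Eq. (2.8)].

Put $L_0u=u$ and $L_iu=D(L_{i-1}u/a_{m+1-i})$, so that $L_m=L$. For $u\in\mathscr H$, let $\theta_i=(L_{i-1}u)(0)$ and $f=Lu$. Integration gives

$$L_{i-1}u=a_{m+1-i}\,(\theta_i+D^{-1}L_iu),\qquad i=1,\dots,m,$$

and hence

$$u=\boldsymbol\omega'\boldsymbol\theta+Jf.\tag{2.3}$$

Conversely, since $a_i\in C^i$, the same integrations turn any $\boldsymbol\theta\in\mathbb R^m$ and $f\in\mathscr L_2$ into a function $u\in\mathscr H$ with $(L_{i-1}u)(0)=\theta_i$ and $Lu=f$. Thus (2.3) is a bijection between $\mathbb R^m\times\mathscr L_2$ and $\mathscr H$. As in [7], continuity on $\mathscr H$ refers to the norm $\|u\|^2=\boldsymbol\theta'\boldsymbol\theta+\int_0^1f^2$.

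We use the Riesz theorem in the following form: every bounded linear functional on $\mathscr L_2$ is $f\mapsto\int_0^1gf$ for some $g\in\mathscr L_2$.

**LEMMA 2.1.** *For each continuous linear functional $N$ on $\mathscr H$ there is a function $g\in\mathscr L_2$ such that, for all $f\in\mathscr L_2$ and $s\in[0,1]$,*

$$NJf=\int_0^1gf\qquad\text{and}\qquad NK_1(s,\cdot)=(Jg)(s).\tag{2.4}$$

*Proof.* The functionals $f\mapsto NJf$ and $f\mapsto(Jf)(s)$ are bounded on $\mathscr L_2$, with norms at most $\|N\|$ and $\prod_i\max a_i$. Let $g$ and $G_s$ represent them. If $f$ is the indicator of $[0,\tau]$, then $D^{-1}f=\min(\cdot,\tau)$, so

$$q_s(\tau)=(Jf)(s)=\int_0^\tau G_s.$$

Applying $W$ gives $K_1(s,\cdot)=JG_s$. Therefore $NK_1(s,\cdot)=\int_0^1gG_s=(Jg)(s)$. ∎

The function $G_s$ is the Green's function of [7], but only its existence as a Riesz representer has been used. The last line of the proof is the counterpart of [7, Lemma 2.1]. The relation between indicators and $\min(\sigma,\tau)$ is the familiar one behind the covariance of the Wiener process. Taking $Lu$ as the unknown is customary for control-theoretic splines; see Zhou, Egerstedt and Martin [12].

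## 3. The Generalized Interpolation and Smoothing Problem

The minimization is carried out once, in the following lemma.

**LEMMA 3.1.** *Let $h_1,\dots,h_k$ be linearly independent elements of a real inner product space $X$, with Gram matrix $M=[\langle h_i,h_j\rangle]$. Let $V$ be an $m\times k$ matrix of rank $m$, let $\mathbf w\in\mathbb R^k$, and put*

$$\boldsymbol\alpha=(VM^{-1}V')^{-1}VM^{-1}\mathbf w,\qquad \boldsymbol\beta=M^{-1}(\mathbf w-V'\boldsymbol\alpha),\tag{3.1}$$

*and $\hat x=\sum\beta_ih_i$. Among the pairs $(\boldsymbol\theta,x)\in\mathbb R^m\times X$ satisfying*

$$V'\boldsymbol\theta+\bigl(\langle h_1,x\rangle,\dots,\langle h_k,x\rangle\bigr)'=\mathbf w,\tag{3.2}$$

*the pair $(\boldsymbol\alpha,\hat x)$ is the unique minimizer of $\|x\|$. Every pair satisfying* (3.2) *obeys*

$$\|x\|^2=\boldsymbol\beta'\mathbf w+\|x-\hat x\|^2.\tag{3.3}$$

*Proof.* The matrix $M$ is positive definite, and hence so is $VM^{-1}V'$. Thus (3.1) is defined, and it gives

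$$V'\boldsymbol\alpha+M\boldsymbol\beta=\mathbf w,\qquad V\boldsymbol\beta=\mathbf 0.\tag{3.4}$$

The first equation says that $(\boldsymbol\alpha,\hat x)$ satisfies (3.2). By the second, multiplying (3.2) by $\boldsymbol\beta'$ gives $\langle\hat x,x\rangle=\boldsymbol\beta'\mathbf w$. This holds for every solution of (3.2), including $(\boldsymbol\alpha,\hat x)$. Consequently

$$\|x-\hat x\|^2=\|x\|^2-2\boldsymbol\beta'\mathbf w+\boldsymbol\beta'\mathbf w,$$

which is (3.3). So $\|x\|$ is least exactly when $x=\hat x$. In that case $V'\boldsymbol\theta=V'\boldsymbol\alpha$, and $\boldsymbol\theta=\boldsymbol\alpha$ because $V$ has rank $m$. ∎

We now return to the problem of Section 1. Either $n$ or $p$ may be zero.

**THEOREM 3.1.** *Let $L$ and $\mathscr H$ be given by* (1.1), *and let $S$ be a symmetric positive definite $p\times p$ matrix. Let $(F_1,\dots,F_{n+p})=(N_1,\dots,N_n,R_1,\dots,R_p)$ be continuous linear functionals on $\mathscr H$, and let $\mathbf w=(y_1,\dots,y_n,z_1,\dots,z_p)'$. Define*

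$$\zeta_i(s)=F_iK_1(s,\cdot),\qquad V=[F_j\omega_i],\qquad M=[F_i\zeta_j]+\begin{bmatrix}0&0\\0&S^{-1}\end{bmatrix},$$

*where $i$ indexes rows. Suppose that*

(i) *the $m\times(n+p)$ matrix $V$ has rank $m$, and*

(ii) *the first $n$ functions $\zeta_1,\dots,\zeta_n$ are linearly independent.*

*Then $M$ and $VM^{-1}V'$ are symmetric positive definite, and the unique minimizer in $\mathscr H$ of* (1.2) *subject to* (1.3) *is*

$$\hat u=\boldsymbol\omega'(VM^{-1}V')^{-1}VM^{-1}\mathbf w+\boldsymbol\zeta'M^{-1}\bigl[I-V'(VM^{-1}V')^{-1}VM^{-1}\bigr]\mathbf w,\tag{3.5}$$

*where $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_{n+p})'$. The minimum is $\boldsymbol\beta'\mathbf w$, with $\boldsymbol\beta$ as in* (3.1).

*Proof.* Lemma 2.1 provides $g_i\in\mathscr L_2$ with $F_iJf=\int_0^1g_if$ and $\zeta_i=Jg_i$. Give $X=\mathscr L_2\times\mathbb R^p$ the inner product whose norm is

$$\|(f,\mathbf r)\|^2=\int_0^1f^2+\mathbf r'S\mathbf r.$$

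With $\mathbf e_j$ the $j$-th unit vector of $\mathbb R^p$, put

$$h_i=(g_i,\mathbf 0)\quad(i\leqslant n),\qquad h_{n+j}=(g_{n+j},S^{-1}\mathbf e_j)\quad(j\leqslant p).$$

Since $\int_0^1g_ig_j=F_iJg_j=F_i\zeta_j$, the Gram matrix of these elements is $M$. They are linearly independent. Indeed, if $\sum c_ih_i=0$, the second component shows that $c_i=0$ for $i>n$. Applying $J$ to the first component then gives $\sum_{i\leqslant n}c_i\zeta_i=0$, so the remaining $c_i$ vanish by (ii).

For $u=\boldsymbol\omega'\boldsymbol\theta+Jf$ and $x=(f,\mathbf r)$, the system (3.2) reads

$$N_iu=y_i\quad(i\leqslant n),\qquad Ru+\mathbf r=\mathbf z.$$

Its solutions therefore correspond one-to-one to the functions $u\in\mathscr H$ satisfying (1.3), and $\|x\|^2=\Phi(u)$. By Lemma 3.1 the minimum is $\boldsymbol\beta'\mathbf w$, and it is attained exactly when $\boldsymbol\theta=\boldsymbol\alpha$ and $f=\sum\beta_ig_i$. The corresponding function is $\boldsymbol\omega'\boldsymbol\alpha+\boldsymbol\zeta'\boldsymbol\beta$, which is (3.5). ∎

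Theorem 5.2 of [7] assumes (i) and the independence of all $n+p$ functions $\zeta_i$, there called $\xi_i$ and $\eta_j$. It is therefore contained in the theorem above. (Its displayed formula lacks two transposes and an inverse, which are restored in (3.5).) Setting $p=0$ or $n=0$ gives Theorems 3.1 and 5.1 of [7]. That pure smoothing needs no independence condition is known [10, Sec. 1.3].

Conditions (i) and (ii) are also necessary for (3.5) to be defined. A linear relation among $\zeta_1,\dots,\zeta_n$ gives the same relation among the first $n$ columns of $M$. If $M$ is invertible but $V$ has rank less than $m$, then $VM^{-1}V'$ is singular.

**EXAMPLE 3.1.** Let $L=D$, $N_1u=u(1)$, $R_1u=u(0)$ and $S=[\lambda]$ with $\lambda>0$. Then $\zeta_1(s)=s$ and $\zeta_2=0$, so (ii) holds although the independence hypothesis of [7] fails. Here $V=(1,1)$ and $M=\operatorname{diag}(1,1/\lambda)$, and (3.5) gives

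$$\hat u(s)=\alpha+(y_1-\alpha)s,\qquad \alpha=\frac{y_1+\lambda z_1}{1+\lambda}.$$

The minimum is $\lambda(y_1-z_1)^2/(1+\lambda)$.

**EXAMPLE 3.2.** The abstract forms of the theorem, Lemmas 3.1 and 5.1 of [7], follow from the same proof. Let $\mathscr H_0\oplus\mathscr H_1$ be an orthogonal sum of real Hilbert spaces with projections $P_0$ and $P_1$. Let $\omega_1,\dots,\omega_m$ be a basis of $\mathscr H_0$, let $F_i=\langle\psi_i,\cdot\rangle$, and use $\|P_1u\|^2$ in place of $\int_0^1(Lu)^2$. In the proof of Theorem 3.1, replace $\mathscr L_2$ by $\mathscr H_1$, take $J$ to be the inclusion, and put $g_i=\zeta_i=P_1\psi_i$. This yields (3.5) under (i) and (ii), where (i) now says that the $P_0\psi_i$ span $\mathscr H_0$.

The ingredients of this section have a long history. Identities of the type (3.3) go back to Holladay [5] for cubic splines, and de Boor and Lynch [2] interpreted them as orthogonal projection. Green and Silverman [3] obtain the cubic smoothing spline by completing a square. The system (3.4) is the standard one for spline coefficients [10, 11], and using its second equation to verify orthogonality is the known route mentioned in Section 1. The treatment of smoothing in a product space is found in Anselone and Laurent [1]. For finite-dimensional $X$, the problem of Lemma 3.1 is Paige's formulation [8] of generalized least squares.
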